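# Faster Rates for Hessian-Free Multi-Objective Bilevel Optimization with a Tame Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bilevel problems in meta-learning and architecture search usually have a nonconvex lower level. For their stationary relaxation, Jiang and Huang (2026) proved that the single-loop method MOMEHA reduces the Moreau gap and the Pareto stationarity residual at the joint rate $O(T^{-1/3})$. We improve this rate to $O(T^{-1/2})$, for the same method, when the iterates are bounded and the objectives are tame. Tame functions include all real-analytic and semialgebraic functions and their continuous compositions. More precisely, a penalty growing like $t^p$ gives a residual of $O(T^{p-1})$, the square of the known bound. No convexity, constraint qualification or particular Łojasiewicz exponent is assumed. For stochastic problems with a coercive upper level, the sample complexity falls from $O(\epsilon^{-7})$ to $O(\epsilon^{-6})$. Examples show that our deterministic exponents are sharp for the method, and that the earlier residual exponent cannot be improved under the earlier hypotheses alone.

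## 1 Introduction

Many learning tasks balance several criteria, each evaluated on a model that is itself obtained by optimization. This leads to the multi-objective bilevel problem

$$
\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}}\ [f_i(x,y)]_{i=1}^m\quad\text{s.t.}\quad y\in\arg\min_\theta g(x,\theta).\tag{1}
$$

When $g(x,\cdot)$ is nonconvex, the constraint is commonly relaxed to $\nabla_yg(x,y)=0$ and enforced by penalizing a Moreau gap (Gao et al., 2023; Liu et al., 2024).

Jiang and Huang (2026) combined this penalty with a smooth Tchebycheff scalarization to obtain MOMEHA. Suppose the penalty grows like $t^p$ and the penalized objective stays bounded along the run. Their analysis then gives a gap of $O(T^{-p})$ and a residual of $O(T^{(p-1)/2})$, which balance at $T^{-1/3}$. Alcantara et al. (2026) later obtained the same exponent for a related single-objective KKT problem. We know of no better exponent for a nonconvex lower level without an error bound or a similar nondegeneracy condition.

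The analysis of MOMEHA divides the whole range of a potential by the decrease made in one step. However, a slow step can only occur at a *near-critical value* of the potential, and for a tame function these values fill a small part of the range. The difficulty is that the growing penalty moves the near-critical values, and it moves them far more than a slow step lowers the potential. We show that an iterate whose value lies in a band of near-critical values is carried along with the band, up to an error that its own descent absorbs.

**Table 1.** Oracle complexity. IVSP and WC-penalty use their own KKT residuals. The WC-penalty entries are as reported by Jiang and Huang (2026).

| Setting | Result | Conditions beyond smoothness | Gap and residual $\le\epsilon$ | $\Vert\nabla_yg\Vert$ and residual $\le\epsilon$ |
|---|---|---|---|---|
| Deterministic | MEHA (Liu et al., 2024) | $m=1$, bounded penalty values | $O(\epsilon^{-4})$ | – |
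| | IVSP (Alcantara et al., 2026) | $m=1$, compact domain, fixed relaxation, constraint qualification | $\tilde O(\epsilon^{-3})$ | – |
| | WC-penalty (Zhang et al., 2026) | convex lower level, Hessians | – | $O(\epsilon^{-4})$ |
| | Jiang and Huang (2026) | bounded penalty values | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ |
| | **Theorem 1** | tame, bounded iterates, gap $\to0$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| Stochastic | WC-penalty (Zhang et al., 2026) | convex lower level, Hessians | – | $O(\epsilon^{-9})$ |
| | Jiang and Huang (2026) | bounded penalty values | $O(\epsilon^{-7})$ | $O(\epsilon^{-10})$ |
| | **Theorem 2** | tame, coercive, bounded penalty values | $O(\epsilon^{-6})$ | $O(\epsilon^{-9})$ |

The paper makes four contributions.

1. We double the residual exponent of MOMEHA on tame problems, keeping its updates, step sizes and output rule. The joint rate becomes $O(T^{-1/2})$.
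2. We prove the same joint rate for its mini-batch version, which then needs $O(\epsilon^{-6})$ samples.
3. We give warm-start versions with no hypothesis on the trajectory. One of them replaces tameness by smoothness and has complexity $\epsilon^{-2-o(1)}$ for $C^\infty$ objectives.
4. We construct two-dimensional analytic problems showing that the deterministic exponents are sharp and that boundedness cannot be dropped.

These gains use hypotheses that Jiang and Huang do not make. Proposition 4 shows that some additional hypothesis is unavoidable if their residual bound is to be improved. Our constants are not explicit and may grow with the dimension, so the results are consistent with dimension-free lower bounds (Carmon et al., 2020).

## 2 Related Works

### 2.1 Multi-Objective and Bilevel Optimization

The smooth Tchebycheff scalarization is due to Lin et al. (2024). Zhang et al. (2026) treat preference-guided bilevel problems with a convex lower level. The Moreau reformulation was introduced by Gao et al. (2023), and Liu et al. (2024) derived the single-loop method MEHA from it. Our closest predecessor is Jiang and Huang (2026). We use their algorithm, stationarity measure and one-step estimates, and replace the argument that turns those estimates into a rate.

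### 2.2 Tame Optimization

For a *fixed* tame function, the inequality of Kurdyka (1998) implies that bounded descent sequences have finite length (Attouch et al., 2013). The smallest gradient norm of gradient descent is therefore $o(1/T)$ (Josz, 2023). These results do not apply to a penalty that tends to infinity, because the function and its desingularizing function change at every step.

Our bound on near-critical values is a form of the quantitative Sard theorem of Yomdin (1983). We prove it by selecting a curve through the level sets, as in Kurdyka (1998) and D'Acunto and Kurdyka (2006). Daniilidis and Drusvyatskiy (2017) used related selections to study moving tame sets. To our knowledge, the two-point inequality in Lemma B.2 and the counting bound for a moving penalty in Lemma B.4 are new.

## 3 Preliminaries

### 3.1 Problem Setup

Write $z=(x,y)$ and $n=d_x+d_y$. Let $\nabla g$ be $L_g$-Lipschitz, let $g(x,\cdot)$ be $\rho$-weakly convex, and fix $\gamma\in(0,1/(2\rho))$. The function

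$$
h(\theta;z)=g(x,\theta)+\tfrac1{2\gamma}\|\theta-y\|^2
$$

is $\rho_h$-strongly convex and $L_h$-smooth in $\theta$, where $\rho_h=\gamma^{-1}-\rho$ and $L_h=L_g+\gamma^{-1}$. Let $\theta^*(z)$ be its minimizer. The Moreau gap

$$
q(z)=g(z)-h(\theta^*(z);z)\ge0
$$

vanishes exactly when $\nabla_yg(z)=0$. The stationary relaxation of (1) thus has the constraint $q(z)\le0$.

Fix a preference $w$ in the open simplex, a parameter $\mu>0$ and reference values $r_i$. Define

$$
F(z)=\frac1\mu\log\sum_{i=1}^m e^{\mu w_i(f_i(z)-r_i)}-\underline F,
$$

where the constant $\underline F$ makes $F\ge0$. The penalized objective is $\mathcal P_c=F+cq$. We mostly use its rescaling

$$
I_s=q+sF,\qquad s=1/c.
$$

In the stochastic setting, $f_i$ and $g$ denote population objectives.

### 3.2 Related Concepts

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. Compositions, derivatives, suprema and other first-order constructions preserve definability.

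We use two standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

**(O1) Choice.** Every definable family of nonempty sets has a definable selection.

**(O2) Uniform monotonicity.** Let $\varphi_\iota:A_\iota\to\mathbb R^k$ be a definable family of maps with $A_\iota\subset\mathbb R$. There is an $N$, independent of $\iota$, such that $A_\iota$ splits into at most $N$ points and open intervals, with every coordinate of $\varphi_\iota$ monotone and $C^1$ on each interval. In particular,

$$
\int_{A_\iota}\|\dot\varphi_\iota\|\le 2kN\sup\|\varphi_\iota\|.\tag{2}
$$

## 4 The Methods

### 4.1 The Deterministic Algorithm

The state of MOMEHA is $u=(x,y,\theta)$, initialized with $\theta_0=y_0$. One step with parameter $s$ maps $u$ to $u^+$ by

$$
\begin{aligned}
d_\theta&=\nabla_yg(x,\theta)+(\theta-y)/\gamma,&\theta^+&=\theta-\alpha_\theta d_\theta,\\
d_x&=s\nabla_xF(x,y)+\nabla_xg(x,y)-\nabla_xg(x,\theta^+),&x^+&=x-\alpha_xd_x,\\
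d_y&=s\nabla_yF(x^+,y)+\nabla_yg(x^+,y)+(\theta^+-y)/\gamma,\quad&y^+&=y-\alpha_yd_y.
\end{aligned}\tag{3}
$$

Iteration $t$ uses $s_t=1/c_t$, where $c_t\ge c_0>0$ is nondecreasing. Let $\Psi_t=\|d_\theta\|^2+\|d_x\|^2+\|d_y\|^2$ at that iteration. The output is $\hat z_T=z_{R+1}$, where $R$ minimizes $\Psi_t$ over

$$
\mathcal J_T=\{\lceil T/2\rceil,\dots,T-1\}.
$$

Throughout, the step sizes are those of the deterministic theorem of Jiang and Huang (2026). All three are bounded below by positive constants, $\alpha_\theta<2/(L_h+\rho_h)$, and $\alpha_x,\alpha_y$ do not exceed the constant thresholds given there. We use the thresholds only through Lemma A.1.

### 4.2 The Mini-Batch Algorithm

The stochastic method computes each direction in (3) from fresh mini-batches of size $B$, using sample averages for objective values and gradients. It draws $R\in\mathcal J_T$ independently of the run, with probability proportional to $c_R^{-2}$. This is MB-MOMEHA with zero momentum and the step sizes above.

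## 5 Theoretical Analysis

The first two assumptions are those of Jiang and Huang (2026).

**Assumption 1 (Smoothness).** Each $f_i$ is bounded below and has a bounded Lipschitz gradient. The gradient of $g$ is Lipschitz.

**Assumption 2 (Stochastic oracles).** Single-sample estimates of $f_i$, $\nabla f_i$ and $\nabla g$ are unbiased and have uniformly bounded variance. Samples are independent.

**Assumption 3 (Tameness).** The restrictions of $f_1,\dots,f_m,g$ to closed balls are definable in one o-minimal structure that contains the exponential function.

The structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1996) shows that Assumption 3 holds for all finite compositions of real-analytic and continuous semialgebraic maps. Examples are networks with sigmoid, tanh, softplus or GELU activations and squared or cross-entropy loss. The lower-level stationary points may be degenerate and may form singular sets.

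### 5.1 Stationarity Measure

Let $\tau(z)$ be the softmax of the vector $(\mu w_i(f_i(z)-r_i))_i$. At the output, put

$$
\lambda_i=\frac{w_i\tau_i(\hat z_T)}{\sum_jw_j\tau_j(\hat z_T)},\qquad
\pi=\frac{c_R}{\sum_jw_j\tau_j(\hat z_T)}.
$$

We measure the gap and the residual

$$
\hat\varepsilon_T=q(\hat z_T),\qquad
\hat H_T=\Big\|\sum_i\lambda_i\nabla f_i(\hat z_T)+\pi\nabla q(\hat z_T)\Big\|.
$$

These are the quantities bounded by Jiang and Huang. In their terminology, $\hat z_T$ is $\hat\varepsilon_T$-$\hat H_T$ Pareto stationary. Since $\nabla F=\sum_iw_i\tau_i\nabla f_i$,

$$
\hat H_T\le \frac{c_R\,\|\nabla I_{s_R}(z_{R+1})\|}{\min_iw_i}.\tag{4}
$$

### 5.2 Convergence Results

**Theorem 1 (Deterministic rate).** Let Assumptions 1 and 3 hold. Run MOMEHA with $c_t=c_0(1+t)^p$, where $0<p<1$, and suppose that $(z_t)$ is bounded. Then

$$
\hat H_T=O(T^{p-1}).
$$

Moreover, $q(z_t)$ converges. If its limit is zero, then $\hat\varepsilon_T=o(T^{-p})$. In that case $p=1/2$ gives

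$$
\hat\varepsilon_T=o(T^{-1/2}),\qquad \hat H_T=O(T^{-1/2}).
$$

**Remark.** Jiang and Huang assume $\sup_t\mathcal P_{c_t}(z_t)<\infty$. This forces the limit of $q(z_t)$ to be zero, and it implies bounded iterates when $F$ is coercive. For their schedule $p=1/3$, Theorem 1 improves the residual of the same run from $O(T^{-1/3})$ to $O(T^{-2/3})$. Since $q$ is comparable to $\|\nabla_yg\|^2$, the choice $p=2/3$ gives the last column of Table 1.

**Theorem 2 (Stochastic rate).** Let Assumptions 1–3 hold and let $F$ be coercive. Run the mini-batch method with $c_t=c_0(1+t)^p$, where $0<p<1$, and $B\ge T^2$. Suppose that $\mathbb E[\mathcal P_{c_t}(z_t)]\le\overline{\mathcal P}$ for $t\le T$, with $\overline{\mathcal P}$ independent of $T$. For every $\delta\in(0,1)$ there is a constant $C_\delta$, independent of $T$, such that with probability at least $1-\delta$,

$$
\hat\varepsilon_T\le C_\delta T^{-p},\qquad \hat H_T\le C_\delta T^{p-1}.
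$$

With $p=1/2$ and $B=T^2$, both errors are at most $\epsilon$ after $O(\epsilon^{-6})$ samples.

A nearly feasible starting point, a standard device for penalty methods, removes all hypotheses on the trajectory. It also gives a bound in expectation.

**Theorem 3 (Rates from a warm start).** Let Assumption 1 hold, let $F$ be coercive, and fix $A,c_0>0$. Use the step sizes for $c_0$ and a constant penalty $c\in[c_0,T]$. Start from a point with $F(z_0)\le A$ and $\|\nabla_yg(z_0)\|^2\le A/c$. The following bounds hold with $C$ independent of $c$ and $T\ge2$.

(a) Under Assumption 3, MOMEHA satisfies $\hat\varepsilon_T\le C/c$ and $\hat H_T\le Cc/T$.

(b) Under Assumptions 2 and 3, the mini-batch method with $B\ge T^2$ satisfies $\mathbb E[\hat\varepsilon_T]\le C/c$ and $\mathbb E[\hat H_T]\le Cc\log T/T$.

(c) If all $f_i$ and $g$ are $C^k$ with $k\ge2$, tame or not, then MOMEHA satisfies

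$$
\hat\varepsilon_T\le C/c,\qquad \hat H_T\le Cc\,T^{-(k-1)/(n+k-2)}.
$$

Any fixed lower-level stationary point is a valid start for all $c$, with a suitable $A$. Part (a) reaches gap $\varepsilon_c$ and residual $\varepsilon_s$ in $O(\varepsilon_c^{-1}\varepsilon_s^{-1})$ iterations. For $C^\infty$ objectives, part (c) gives every joint exponent below $1/2$.

### 5.3 Sharpness of the Exponents

**Proposition 4.** Let $p\in(0,1)$ and $\kappa>0$. There are real-analytic problems with $d_x=d_y=1$ that satisfy Assumption 1, together with starting points, on which MOMEHA with $c_t=c_0(1+t)^p$ behaves as follows.

(a) On the first problem, the iterates are bounded and $q(z_t)\to0$, while

$$
\hat\varepsilon_T=\Omega(T^{-p-\kappa}),\qquad \hat H_T=\Omega(T^{p-1-\kappa}).
$$

(b) On the second, $\sup_t\mathcal P_{c_t}(z_t)<\infty$ and $\hat H_T=\Omega(T^{(p-1)/2-\kappa})$.

Thus $1/2$ is the best joint exponent that these schedules can guarantee on tame problems. Part (b) shows that the residual exponent of Jiang and Huang is sharp under their hypotheses, and that Theorem 1 fails without boundedness.

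### 5.4 Consequences Under a PL Condition

Suppose that $g(x,\cdot)$ attains its minimum $g_*(x)$ and that $\frac12\|\nabla_yg\|^2\ge\mu_{\rm PL}(g-g_*)$ everywhere. Lemma A.1(i) then gives $g-g_*\le(L_h/\mu_{\rm PL})q$, as observed by Jiang and Huang. Every gap bound above therefore also bounds the global lower-level suboptimality. In the setting of Theorem 1, their balanced rate $O(T^{-1/3})$ for this quantity becomes $o(T^{-1/2})$.

## 6 Conclusion

On tame problems with bounded iterates, the residual of MOMEHA decays with twice the previously known exponent, and this exponent is sharp. The joint rate improves from $T^{-1/3}$ to $T^{-1/2}$, and the stochastic complexity from $\epsilon^{-7}$ to $\epsilon^{-6}$. We do not prove that the iterates converge to a single point or that the stochastic exponent is sharp.

## Appendix A. Estimates for One Iteration

Constants $C$ may change between occurrences. They may depend on the problem, on the fixed algorithm parameters and on the ball $K$ introduced below, but never on $t$, $T$, $s$ or $\eta$.

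Put $\bar s=1/c_0$, $\Lambda=L_g^2+\gamma^{-2}$ and

$$
e(u)=\|\theta-\theta^*(z)\|,\qquad V(u,s)=I_s(z)+\Lambda e(u)^2.
$$

**Lemma A.1** (Jiang and Huang, 2026, Appendices A, C and D). Let Assumption 1 hold.

(i) The map $\theta^*$ is $L_\theta$-Lipschitz with $L_\theta=L_h/\rho_h$. The gradient

$$
\nabla q(z)=\nabla g(z)-\big(\nabla_xg(x,\theta^*(z)),\ (y-\theta^*(z))/\gamma\big)
$$

is Lipschitz, and $\|\nabla_yg\|^2/(2L_h)\le q\le\|\nabla_yg\|^2/(2\rho_h)$.

(ii) For $0<s\le\bar s$, the step (3) satisfies $\|\theta^+-\theta^*(z)\|\le e(u)$ and

$$
V(u^+,s)\le V(u,s)-\alpha_\theta^2\rho_h^2\Lambda e(u)^2-\tfrac{\alpha_x}4\|d_x\|^2-\tfrac{\alpha_y}4\|d_y\|^2.
$$

(iii) Under Assumption 2, each mini-batch direction has conditional mean-square error at most $C/B$.

Part (ii) combines their contraction lemma and their potential-descent lemma, with the penalty held fixed. Both are proved there for a single step from an arbitrary state.

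We measure the slope of $V$ by

$$
G(u,s)=\|\nabla I_s(z)\|+2\Lambda(1+L_\theta)e(u).
$$

Because $\nabla F$ is bounded and Lipschitz, $G$ is Lipschitz in $(u,s)$ for $s\in[0,\bar s]$. The function $e$ is $(1+L_\theta)$-Lipschitz, so

$$
|V(u',s)-V(u,s)|\le G(u,s)\|u'-u\|+C\|u'-u\|^2.\tag{5}
$$

Also $\partial_sV=F$. Hence, along a curve $(u(v),s(v))$ and wherever the derivatives exist,

$$
\Big|\frac{d}{dv}V(u,s)-F(z)\dot s\Big|\le G(u,s)\|\dot u\|.\tag{6}
$$

For either algorithm, write $u_{t+1}=u_t^++\xi_t$, where $u_t^+$ is the exact step (3) from $u_t$. Thus $\xi_t=0$ for MOMEHA. Set $V_t=V(u_t,s_t)$ and $G_t=G(u_t,s_t)$.

**Lemma A.2.** The exact directions satisfy $G_t^2/C\le\Psi_t\le CG_t^2$. There is an $a\in(0,1]$ such that every realization satisfies

$$
V_{t+1}\le V(u_{t+1},s_t)\le V_t-aG_t^2+C\|\xi_t\|^2,\tag{7}
$$

$$
G(u_{t+1},s)\le C\big(G_t+\|\xi_t\|+s_t-s\big)\qquad(0\le s\le s_t).\tag{8}
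$$

For the mini-batch method, $\mathbb E\|\xi_t\|^2\le C/B$.

*Proof.* Strong convexity and smoothness of $h$ give $\rho_he\le\|d_\theta\|\le L_he$. Comparing (3) with the formula for $\nabla q$ gives

$$
\|d_x-\nabla_xI_s(z)\|\le L_ge,\qquad \|d_y-\nabla_yI_s(z)\|\le e/\gamma+C\|d_x\|.
$$

These inequalities prove both comparisons between $\Psi_t$ and $G_t^2$. In particular $\|u_t^+-u_t\|\le CG_t$. Lipschitz continuity of $G$ then gives (8) and $G(u_t^+,s_t)\le CG_t$.

By Lemma A.1(ii), $V(u_t^+,s_t)\le V_t-2aG_t^2$ for some $a\in(0,1]$. By (5), adding $\xi_t$ raises this value by at most

$$
CG_t\|\xi_t\|+C\|\xi_t\|^2\le aG_t^2+C\|\xi_t\|^2.
$$

The first inequality in (7) holds because $F\ge0$ and $s_{t+1}\le s_t$.

Finally, the directions in (3) are Lipschitz in their arguments. So $\|\xi_t\|$ is at most a constant times the sum of the three sampling errors, and Lemma A.1(iii) applies. ∎

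Combining (4) and (8) gives

$$
\hat H_T\le Cc_R\,(G_R+\|\xi_R\|).\tag{9}
$$

## Appendix B. Near-Critical Values Under a Moving Penalty

Throughout this appendix, Assumptions 1 and 3 hold and $K$ is a closed ball in the space of states $u$. On any ball, $\theta^*$ is bounded and is the unique solution of the definable equation $\nabla_\theta h=0$. Therefore $q$, $\nabla q$, $F$ and $\nabla F$ are definable on balls, and $V$ and $G$ are definable and continuous on $K\times[0,\bar s]$. Put $\bar\eta=1+2\max_{K\times[0,\bar s]}G$.

### B.1 Auxiliary Lemmas

For $0<\eta\le\bar\eta$ and $0\le s\le\bar s$, define the compact set

$$
\Sigma_\eta(s)=\{v\in\mathbb R:\ |v-V(u,s)|\le\eta^2\ \text{ for some }u\in K\text{ with }G(u,s)\le\eta\}.
$$

We call its connected components *bands*.

**Lemma B.1 (Bands are few and narrow).** The set $\Sigma_\eta(s)$ has at most $C$ bands, of total length at most $C\eta$.

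*Proof.* Let $S=\{V(u,s):u\in K,\ G(u,s)\le\eta\}$. By (O1), choose for each $v\in S$ a point $u(v)\in K$ with $V(u(v),s)=v$ and $G(u(v),s)\le\eta$, definably in $(v,s,\eta)$.

With $s$ fixed, (6) gives $1\le\eta\|\dot u(v)\|$ at all but finitely many $v\in S$. By (2), the measure of $S$ is at most $C\eta$. By (O2), $S$ has at most $C$ components. Enlarging each by $\eta^2$ on both sides adds length at most $C\eta^2\le C\eta$. ∎

When $s$ changes, the value at a fixed state moves with velocity $\partial_sV=F$. The next lemma says that two states with small slopes and close values have close velocities, however far apart they are.

**Lemma B.2 (Two-point inequality).** There is an $s_*\in(0,\bar s]$ such that, for all $0<s\le s_*$ and $u,u'\in K$,

$$
s\,|F(z)-F(z')|\le G(u,s)+G(u',s)+|V(u,s)-V(u',s)|^{1/2}.\tag{10}
$$

*Proof.* The set of $s>0$ at which some pair violates (10) is definable. If it accumulates at zero, it contains an interval $(0,s')$. By (O1), choose violating pairs $u(s),u'(s)$ definably on this interval. Put

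$$
D(s)=V(u(s),s)-V(u'(s),s),\qquad \zeta(s)=|D(s)|^{1/2},
$$

and let $Q(s)$ be the right side of (10) for the chosen pair. After shrinking $s'$, the maps $u,u',D,\zeta$ are $C^1$ and $|\dot D|=2\zeta|\dot\zeta|$. Applying (6) to both curves gives

$$
\begin{aligned}
|F(z)-F(z')|&\le|\dot D|+G(u,s)\|\dot u\|+G(u',s)\|\dot u'\|\\
&\le Q(s)\big(2|\dot\zeta|+\|\dot u\|+\|\dot u'\|\big).
\end{aligned}
$$

The left side strictly exceeds $Q(s)/s$. Hence $Q(s)>0$ and

$$
1/s<2|\dot\zeta|+\|\dot u\|+\|\dot u'\|.
$$

The maps $\zeta,u,u'$ are bounded and definable, so the right side is integrable on $(0,s')$ by (2). The left side is not, which is a contradiction. ∎

The next statement also follows from the inequality of Kurdyka (1998).

**Lemma B.3.** For every $\kappa>0$ there is a $v_\kappa>0$ such that $q(z)\le\kappa\|\nabla q(z)\|$ whenever $u\in K$ and $q(z)<v_\kappa$.

*Proof.* Otherwise, the definable set of values of $q$ at violating points contains an interval $(0,v')$. Choose violating points $z(v)$ definably with $q(z(v))=v$. For almost every $v$,

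$$
1\le\|\nabla q(z(v))\|\,\|\dot z(v)\|\le v\|\dot z(v)\|/\kappa.
$$

Thus $\|\dot z\|$ is not integrable, contrary to (2). ∎

### B.2 Counting Iterations with a Large Slope

Put $\ell_t=\log(s_t/s_{t+1})\ge0$.

**Lemma B.4.** Suppose that $u_t\in K$ for $t_0\le t\le t_1$. Suppose also that either $s_t$ is constant on this range, or $s_{t_0}\le\min\{s_*,2s_{t_1}\}$. Let

$$
E=\sum_{t_0\le t<t_1}\big(\ell_t^2+\|\xi_t\|^2\big).
$$

Then, for every $\eta>0$,

$$
\#\{t_0\le t<t_1:\ G_t>\eta\}\le C\Big(\frac1\eta+\frac E{\eta^2}\Big).\tag{11}
$$

*Proof.* It suffices to bound the number of $t$ with $\eta/2<G_t\le\eta$ by the right side of (11), for each $\eta\le\bar\eta$. Summing over the scales $2\eta,4\eta,\dots$ then gives (11). Fix such an $\eta$, and call these iterations *counted*.

**Step 1: reduction to one band.** The endpoints of the $j$-th band of $\Sigma_\eta(s)$ are definable in $(s,\eta)$. By (O2), $(0,\bar s]$ splits into at most $C$ cells, each a point or an open interval, such that the number of bands is constant on each cell and their endpoints are $C^1$ on each interval cell.

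Since $s_t$ is monotone, at most $C$ iterations pass from one cell to another. We discard them, which is harmless because $1\le\bar\eta/\eta$. The iterations with $s_t$ and $s_{t+1}$ both in a given cell $J$ are consecutive.

At a counted iteration, $[V_t-\eta^2,V_t+\eta^2]$ lies in one band of $\Sigma_\eta(s_t)$. We assign the iteration to that band. There are at most $C$ pairs of a cell and a band, so we may fix one cell $J$ and one band

$$
[\,b(s),\ b(s)+W(s)\,],\qquad s\in J.
$$

Lemma B.1 gives $0\le W\le C\eta$. If $J$ is a point, Step 2 is not needed and all integrals below are zero.

**Step 2: the velocity of the band.** Call $u'\in K$ a *witness* at $s$ if $G(u',s)\le\eta$ and $V(u',s)$ lies in the band. The witnesses form a nonempty compact set, and every value in the band is within $\eta^2$ of the value of a witness. Define

$$
M(s)=\max\{|F(z')-\dot b(s)|:\ u'\text{ is a witness at }s\}.
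$$

Choose a maximizer $u'(s)$ definably in $(s,\eta)$, and put $D(s)=V(u'(s),s)-b(s)\in[0,C\eta]$. By (6), $M\le|\dot D|+\eta\|\dot u'\|$ almost everywhere. Applying (2) to $D$, $u'$ and $W$, viewed as families indexed by $\eta$, gives

$$
\int_J\big(M+|\dot W|\big)\,ds\le C\eta.\tag{12}
$$

**Step 3: motion relative to the band.** Define the height above the bottom of the band, and its truncation, by

$$
X_t=V_t-b(s_t),\qquad Y_t=\min\{W(s_t),\max\{X_t,0\}\}.
$$

Fix an iteration $t$ in the cell and put $\Delta=aG_t^2$. For $s\in[s_{t+1},s_t]$, let

$$
X(s)=V(u_{t+1},s)-b(s),\qquad Y(s)=\min\{W(s),\max\{X(s),-\Delta\}\}.
$$

Then $Y_{t+1}=\max\{Y(s_{t+1}),0\}$.

Suppose that $-\Delta\le X(s)\le W(s)$. Then some witness $u'$ has $|V(u',s)-V(u_{t+1},s)|\le\Delta+\eta^2$. Using (10), (8), $\sqrt\Delta\le G_t$ and $s_t-s\le\bar s\ell_t$, we obtain

$$
|\dot X(s)|=|F(z_{t+1})-\dot b(s)|\le M(s)+\frac Cs\big(G_t+\|\xi_t\|+\ell_t+\eta\big).
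$$

The function $Y$ is Lipschitz. Almost everywhere, its derivative is $0$, or $\dot W$, or $\dot X$ at a point where the last bound applies. The integral of $1/s$ over $[s_{t+1},s_t]$ is $\ell_t$. Integrating and using Young's inequality gives

$$
Y(s_{t+1})\le Y(s_t)+\frac\Delta2+P_t,\tag{13}
$$

where

$$
P_t=\int_{s_{t+1}}^{s_t}\big(M+|\dot W|\big)\,ds+C\big(\ell_t^2+\|\xi_t\|^2+\eta\ell_t\big).
$$

There are two cases.

- If $X_t>W(s_t)$, then $Y_t=W(s_t)$, and $Y_{t+1}\le W(s_{t+1})\le Y_t+P_t$.
- If $X_t\le W(s_t)$, then $Y_t=\max\{X_t,0\}$. By (7), $X(s_t)\le X_t-\Delta+C\|\xi_t\|^2$, and hence $Y(s_t)\le Y_t-\Delta+C\|\xi_t\|^2$. After enlarging the constant in $P_t$, (13) gives
$$
Y_{t+1}\le\max\{Y_t-\Delta/2,\,0\}+P_t.
$$

In both cases $Y_{t+1}\le Y_t+P_t$. A counted iteration assigned to this band falls in the second case, with $Y_t\ge\eta^2\ge\Delta\ge a\eta^2/4$. It therefore satisfies

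$$
Y_{t+1}\le Y_t-a\eta^2/8+P_t.
$$

**Step 4: summation.** We have $0\le Y_t\le C\eta$. By (12) and $\sum_t\ell_t\le\log2$, we also have $\sum_tP_t\le C(\eta+E)$. Telescoping over the cell shows that at most $C(\eta+E)/\eta^2$ counted iterations are assigned to the band. ∎

## Appendix C. Proofs of the Convergence Theorems

We use $|\mathcal J_T|\ge T/3$ for $T\ge2$. In the stochastic proofs, put $Z=\sum_{t<T}\|\xi_t\|^2$. Lemma A.2 and $B\ge T^2$ give $\mathbb E[Z]\le C/T$.

### C.1 Proof of Theorem 1

By (7), $V_t$ is nonincreasing, so $e(u_t)$ is bounded. Since $(z_t)$ is bounded, all states lie in one ball $K$.

For large $T$, Lemma B.4 applies with $t_0=\lceil T/2\rceil$ and $t_1=T$, because $s_{t_0}\to0$ and $s_{t_0}/s_T\le2^p\le2$. Since $\ell_t\le1/(1+t)$, we have $E\le2/T$. For $L\ge1$, it follows that

$$
\#\{t\in\mathcal J_T:G_t>L/T\}\le CT/L.
$$

For a sufficiently large constant $L$, this is less than $|\mathcal J_T|$. Some $t\in\mathcal J_T$ therefore has $G_t\le L/T$. The output minimizes $\Psi_t$, which is comparable to $G_t^2$, so $G_R\le C/T$. Now (8) and (9) give

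$$
\|\nabla I_{s_R}(\hat z_T)\|\le C/T,\qquad \hat H_T\le CT^{p-1}.\tag{14}
$$

Summing (7) shows that $G_t\to0$, and hence $e(u_t)\to0$. Also $s_tF(z_t)\to0$. Thus $q(z_t)$ converges to $\lim_tV_t$. By (14) and boundedness of $\nabla F$,

$$
\|\nabla q(\hat z_T)\|\le C/T+Cs_R\le CT^{-p}.
$$

If $q(z_t)\to0$, Lemma B.3 gives $\limsup_TT^p\hat\varepsilon_T\le C\kappa$ for every $\kappa>0$. Hence $\hat\varepsilon_T=o(T^{-p})$. ∎

### C.2 Proof of Theorem 2

We begin with the potential-decay recursion of Jiang and Huang. We have $V_t-I_{s_t}(z_t)=\Lambda e(u_t)^2\le CG_t^2$ and $\mathbb E[I_{s_t}(z_t)]\le\overline{\mathcal P}s_t$. So (7) gives, for some constant $\chi\in(0,1)$,

$$
\mathbb E[V_{t+1}]\le(1-\chi)\mathbb E[V_t]+\chi\overline{\mathcal P}s_t+C/B.
$$

Unroll this recursion up to $t_0=\lceil T/2\rceil$. The initial value and the terms with $t<T/4$ contribute an exponentially small amount, while later terms have $s_t\le CT^{-p}$. Hence $\mathbb E[V_{t_0}]\le CT^{-p}$.

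By Markov's inequality, with probability at least $1-\delta/2$,

$$
V_{t_0}\le C_\delta T^{-p},\qquad Z\le C_\delta/T.
$$

On this event, (7) gives $V_t\le C_\delta T^{-p}$ for $t_0\le t\le T$. This proves the gap bound. It also bounds $e(u_t)$ and $F(z_t)\le V_t/s_t$. By coercivity, these states lie in a deterministic ball that depends on $\delta$ but not on $T$.

Apply Lemma B.4 with this ball and $E\le C_\delta/T$. For large $T$ and $L\ge1$, at most $C_\delta T/L$ indices in $\mathcal J_T$ have $G_t>L/T$. At most $ZT^2/L^2\le C_\delta T/L$ indices have $\|\xi_t\|>L/T$.

The index $R$ is independent of the run and takes each value with probability at most $C/T$. For a large constant $L$, it avoids both sets with conditional probability at least $1-\delta/2$. The residual bound now follows from (9). The finitely many remaining horizons are covered by enlarging $C_\delta$, using Markov's inequality.

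With $B=T^2$, the method uses $O(T^3)$ samples. For $p=1/2$ it suffices to take $T=O(\epsilon^{-2})$. ∎

### C.3 Proof of Theorem 3

Since $\theta_0=y_0$, strong convexity gives $e(u_0)\le\|\nabla_yg(z_0)\|/\rho_h$. Together with Lemma A.1(i), this yields $V_0\le C/c$. By (7),

$$
q(z_t)\le V_t\le C/c+CZ\qquad(t\le T).
$$

This proves all three gap bounds, because $Z=0$ for MOMEHA and $\mathbb E[Z]\le C/c$ for the mini-batch method. When $Z\le1/c$, it also bounds $F(z_t)$ and $e(u_t)$. The states then lie in a ball $K$ independent of $c$ and $T$.

**(a)** Apply Lemma B.4 with constant $s_t$ and $E=0$. As in C.1, we obtain $G_R\le C/T$, and (9) gives the claim.

**(b)** On the event $Z\le1/c$, integrating the tail bound (11) gives

$$
\mathbb E[G_R\mid\text{run}]\le\frac1T+\frac CT\int_{1/T}^{\bar\eta}\Big(\frac1\eta+\frac Z{\eta^2}\Big)d\eta\le C\Big(\frac{\log T}T+Z\Big).
$$

The complementary event has probability at most $Cc/T$. Summing (7) gives $\mathbb E[G_R^2]\le C/(cT)$. By Cauchy–Schwarz, the complementary event contributes at most $C/T$ to $\mathbb E[G_R]$. Since $\mathbb E\|\xi_R\|\le C/T$, the claim follows from (9).

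**(c)** We replace Lemma B.1 by the polynomial approximation argument of Yomdin (1983). The implicit function theorem shows that $\theta^*$ is $C^{k-1}$, so $q$ is $C^k$ by Lemma A.1(i). The $C^k$ norm of $I_s$ on any ball is therefore bounded uniformly in $s\in[0,\bar s]$.

Let $\eta\le1$ and $\varrho=\eta^{1/(k-1)}\ge\eta$. Cover the $z$-projection of $K$ by at most $C\varrho^{-n}$ cubes of side $\varrho$. On each cube, the Taylor polynomial $Q$ of $I_s$ of degree $k-1$ satisfies

$$
|I_s-Q|\le C\eta\varrho,\qquad\|\nabla I_s-\nabla Q\|\le C\eta.
$$

Rescale the cube to unit size. At points coming from states with $G\le\eta$, the rescaled polynomial has gradient norm at most $C\eta\varrho$. Polynomials of degree less than $k$ on the unit cube form one semialgebraic family. The selection argument of Lemma B.1 therefore covers the values of $Q$ at such points by at most $C$ intervals of length $C\eta\varrho$.

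At these states we also have $|V-I_s|\le C\eta^2\le C\eta\varrho$. Hence $\{V(u,s):u\in K,\ G(u,s)\le\eta\}$ is covered by at most $C\varrho^{-n}$ intervals of length $C\eta\varrho$.

The sequence $V_t$ is nonincreasing, and it drops by at least $a\eta^2/4$ whenever $\eta/2<G_t\le\eta$. Each interval thus accounts for at most $C\varrho/\eta$ such iterations. Their total number is at most

$$
C\varrho^{1-n}/\eta=C\eta^{-\beta},\qquad\beta=\frac{n+k-2}{k-1}.
$$

At most $4V_0/a$ iterations have $G_t>1/2$. Summing over scales gives $\#\{t:G_t>\eta\}\le C\eta^{-\beta}$ for $\eta\le1$. As before, $G_R\le CT^{-1/\beta}$, and (9) completes the proof. ∎

## Appendix D. Proof of Proposition 4

In both examples, take $f_1=\dots=f_m=f$, equal preferences and $r_i=-1$. Then $F=f/m+\text{const}$. The function $g$ will not depend on $x$, so

$$
x_{t+1}=x_t-\alpha_xs_t\,\partial_xf(z_t)/m,\qquad \hat H_T\ge|\partial_xf(\hat z_T)|.
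$$

**(a)** Let $k\ge3$ be odd. Take $g=\psi(y)$ and $f=\phi(x)+\sqrt{1+(y-1)^2}$, where $\psi(0)=\phi(0)=0$ and

$$
\psi'(y)=\frac{y^k}{1+y^{k-1}},\qquad\phi'(x)=\frac{x^k}{(1+x^2)^{k/2}}.
$$

These functions are analytic and satisfy Assumption 1, and $\psi'$ is strictly increasing.

Choose $x_0\in(0,1]$ so small that $\alpha_x\bar s\,x_0^{k-1}\le1/2$ for all the step sizes used. By induction,

$$
0<x_t(1-\alpha_xs_tx_t^{k-1})\le x_{t+1}\le x_t.
$$

Hence $x_{t+1}^{1-k}\le x_t^{1-k}+Cs_t$, and $x_t^{1-k}\le CT^{1-p}$ for $t\le T$. It follows that

$$
\hat H_T=\Omega\big(T^{-(1-p)k/(k-1)}\big).
$$

The gap depends only on $y$ and is coercive, since $q\ge(\psi')^2/(2L_h)$. As $q(y_t)\le V_0$, the iterates are bounded and (14) applies.

The equation $\theta^*+\gamma\psi'(\theta^*)=y$ places $\theta^*$ strictly between $0$ and $y$ when $y\ne0$. So $q'(y)=\psi'(y)-\psi'(\theta^*)$ vanishes only at zero. For $|y|\le1$ we have $|y-\theta^*|\le\gamma|y|^k$ and $\psi''(y)\le C|y|^{k-1}$. Consequently,

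$$
|q'(y)|\le C|y|^{2k-1},\qquad q(y)\ge y^{2k}/C.
$$

By (14), $|q'(\hat y_T)+s_R\,\partial_yF(\hat z_T)|\le C/T$. Thus $q'(\hat y_T)\to0$, so $\hat y_T\to0$ and the limit of $q(z_t)$ is zero. Moreover $|\partial_yF(\hat z_T)|\to1/(\sqrt2m)$. Since $p<1$, we obtain $|q'(\hat y_T)|=\Omega(T^{-p})$, and therefore

$$
\hat\varepsilon_T=\Omega\big(T^{-2kp/(2k-1)}\big).
$$

Choosing $k$ with $1/(k-1)\le\kappa$ proves (a).

**(b)** Take $g=y^2/2$, $f=(1+x^2)^{-\kappa}$ and $z_0=(1,0)$. Then $y_t=\theta_t=0$ for all $t$, so $\mathcal P_{c_t}(z_t)=F(z_t)$ is bounded. For $x\ge1$,

$$
x^{-1-2\kappa}/C\le-f'(x)\le C/x.
$$

Thus $x_t$ increases and $x_{t+1}^2\le x_t^2+Cs_t$. This gives $x_t\le CT^{(1-p)/2}$ for $t\le T$, and hence

$$
\hat H_T=\Omega\big(T^{-(1-p)(1/2+\kappa)}\big)=\Omega\big(T^{(p-1)/2-\kappa}\big).\qquad∎
$$
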